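# Stability and Generalization: Which Interpolators of Two-Layer Networks Can SGD Reach?

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard account of implicit regularization says that SGD with step size $\eta$ can only settle at interpolators whose Hessian has trace $O(1/\eta)$, and that these generalize. The known proofs assume stability in mean square. Convergence does not require this, and is instead governed by the sign of a Lyapunov exponent. Chemnitz and Engel (2025) asked what this exponent implies for generalization. We answer their question for two-layer networks. First, with a constant step size, a negative exponent guarantees nothing. If one training label is zero, then at every step size, every interpolating ReLU network with no kink at a training input has a reparametrization that attracts SGD. Second, the answer reverses once the step size is randomly perturbed, even by one percent. Almost surely, every smooth interpolator to which SGD converges then has trace $O(1/\eta)$ and population loss $\widetilde O(1/(\eta^2 n))$ for bounded labels and $\eta\le1$. This holds at every width and needs no stability assumption.

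## 1 Introduction

An overparametrized network has many interpolators, and some have large population loss. Dynamical stability is one explanation for why SGD avoids them: at a large step size, sharp interpolators repel the iterates (Wu et al., 2018; Ma and Ying, 2021). For two-layer networks this idea gives a bound that does not depend on the width.

**Proposition 1 (Wu and Su, 2023).** *If an interpolator is linearly stable in mean square for single-sample SGD with step size $\eta$, its Hessian has trace at most $2/\eta$. For two-layer ReLU networks with spherical inputs, a bounded target and $n$ large enough, its population loss is $\widetilde O(1/(\eta^2n))$.*

The hypothesis is stronger than convergence. Second moments can diverge because of rare trajectories while almost every trajectory converges (Ziyin et al., 2023). Chemnitz and Engel (2025) proved, under regularity conditions, that the sign of a Lyapunov exponent $\lambda$ decides whether SGD can accumulate at an interpolator. They left open what $\lambda$ implies for generalization. Without an answer, Proposition 1 does not cover all the networks that SGD can return.

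> **Q1:** *Must an interpolator that attracts constant-step SGD be flat, or generalize?*

If the answer is no, the fault may lie with the stability explanation itself or with a removable feature of the algorithm.

> **Q2:** *Is there a version of SGD for which convergence alone implies generalization?*

### 1.1 Main Contributions

**Constant steps allow bad limits.** The answer to Q1 is no, in the model of Proposition 1.

**Informal Theorem 1 (Thms. 1–2).** *Fix any $\eta>0$. If one label is zero, every function computed by a smooth ReLU interpolator is also computed by an attracting interpolator with $\lambda=-\infty$. If three labels are at most $c/(\eta\sqrt d)$ in size, there are attracting interpolators with arbitrarily large trace and population loss.*

When the teacher is a single ReLU neuron, about half of the labels are zero. In that case stability excludes none of these functions, however large the step size is.

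**Random steps exclude them.** The answer to Q2 is yes.

**Informal Theorem 2 (Thms. 3–4).** *Multiply each step size by an independent random factor with bounded density. In any analytic model, the squared per-sample gradient norms at an interpolating limit almost surely have geometric mean $O(1/\eta)$. In two-layer networks, the conclusions of Proposition 1 follow up to constants.*

### 1.2 Comparison to Related Works

The closest works are Wu and Su (2023) and Chemnitz and Engel (2025). We obtain the rate of the former for actual limits of the nonlinear algorithm, and show that this is impossible with a constant step. The instability theorem of the latter assumes independent sampling, linearly independent gradients and an irreducibility condition. With random steps, Theorem 3 needs none of these.

Ziyin et al. (2023) give the criterion $\mathbb E\log|1-\eta H|<0$ for rank-one dynamics with random curvature $H$. There, one sample with $\eta H=1$ erases the error. This mechanism does not directly extend to overparametrized models, where the error has $n$ dimensions and a singular step removes only one. We show that three suitable samples can control all $n$ dimensions, and that ReLU networks can realize them. Appendix A discusses further work and the sources of our techniques.

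**Organization.** Section 2 gives the setup, and Sections 3 and 4 answer Q1 and Q2. Section 5 outlines the arguments and Section 6 lists limitations. Appendices B and C contain the full proofs.

## 2 Setup

**Notation.** We write $[n]=\{1,\dots,n\}$ and $z_+=\max(z,0)$. Norms are Euclidean or operator norms. The letter $C$ denotes absolute constants.

**Data, Model & Losses.** Let $n,d\ge4$. The samples $(x_i,y_i)$ are i.i.d., $x_i$ is uniform on the sphere of radius $\sqrt d$, and $|y_i|\le Y$. Almost surely any four inputs are linearly independent, and we assume this throughout. The network is
$$h(w,x)=\sum_{j=1}^m a_j\sigma(\langle\theta_j,x\rangle),\qquad w=(a_j,\theta_j)_{j\in[m]}.$$
Put $r_i(w)=h(w,x_i)-y_i$ and $g_i=\nabla r_i$, and let $K(w)$ be the Gram matrix of $g_1,\dots,g_n$. The losses are $F_S=\frac1{2n}\sum_ir_i^2$ and $F(w)=\mathbb E(h(w,x)-y)^2$. An *interpolator* has $F_S(w)=0$.

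**Activations.** We take $\sigma$ to be ReLU, with $\sigma'(0)=0$, or GELU or SiLU. Each satisfies $\sigma(0)=0$, $|\sigma'|\le2$, and $\sigma'\ge1/2$ on $(0,\infty)$. The last two are analytic, with $\sigma'(0)=1/2$ and $\int|\sigma''|<\infty$.

Call $\theta$ *generic* if $\langle\theta,x_i\rangle\ne0$ for all $i$. A ReLU weight vector is *smooth* if all its $\theta_j$ are generic. For GELU and SiLU, every weight vector is smooth. At a smooth interpolator,
$$\operatorname{tr}\nabla^2F_S=\frac1n\sum_i\|g_i\|^2,\qquad \|g_i\|^2=\sum_j\Big[\sigma(\langle\theta_j,x_i\rangle)^2+d\,a_j^2\sigma'(\langle\theta_j,x_i\rangle)^2\Big].\tag{1}$$

**Algorithms.** The iteration is
$$w_{t+1}=w_t-\eta\,\xi_t\,r_{i_t}(w_t)\,g_{i_t}(w_t).$$
*Constant-step SGD* has $\xi_t=1$. In *jittered SGD*, the $\xi_t$ are i.i.d. on $[0,1]$ with density at most $\rho$. For example, the uniform law on $[0.99,1]$ has $\rho=100$. The initialization, the index sequence and $(\xi_t)$ are independent. Unless stated otherwise, the indices are i.i.d. uniform on $[n]$.

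### 2.1 Almost Sure Stability

At a smooth interpolator $w$, let $\Pi_L$ be the product of $L$ successive linearized steps $I-\eta\xi_tg_{i_t}g_{i_t}^\top$, restricted to the span of the $g_i$. The Lyapunov exponent is
$$\lambda(w)=\inf_{L\ge1}\frac1L\,\mathbb E\log\|\Pi_L\|.$$

**Definition 1 (Attracting Interpolator).** An interpolator $w$ *attracts* SGD if the following holds for every neighborhood $U$ of $w$ and every $\varepsilon>0$. From each starting point close enough to $w$, with probability at least $1-\varepsilon$, SGD stays in $U$ and converges to an interpolator in $U$.

Under Gaussian initialization, every neighborhood of an attracting interpolator therefore contains the limit with positive probability.

**Lemma 1.** *A smooth interpolator with $K(w)\succ0$ and $\lambda(w)<0$ attracts SGD.*

This is essentially Theorem B(i) of Chemnitz and Engel (2025). Their statement excludes the singular steps that we need, so Appendix B includes a proof.

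## 3 Attracting Interpolators of Constant-Step SGD Need Not Generalize

In this section $\sigma$ is ReLU and the step size is constant. A neuron is *silent* if its outer weight is zero. Silent neurons leave the function unchanged, but they change $K$.

**Theorem 1 (Stabilization by Silent Neurons).** *For every $M>0$ there is $\kappa(M)>0$, independent of $n$, $d$, $\eta$ and the data, with the following property. Let $w$ be a smooth interpolator with*
$$\eta\|g_1\|^2\le\kappa(M),\qquad \eta\|g_2\|^2\le M,\qquad \eta\|g_3\|^2\le M.$$
*For any $m'\ge n^2$, one can add $m'$ silent neurons so that the result is a smooth attracting interpolator with $K\succ0$ and $\lambda=-\infty$.*

There is no condition on the other $n-3$ samples. The added neurons increase the trace, yet they make the interpolator stable.

**Theorem 2 (Bad Attracting Interpolators).** *There is an absolute constant $c>0$ such that the following hold for every $\eta>0$.*

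*(a) Suppose some label is zero. For every smooth interpolator $w$, there is a wider smooth attracting interpolator $\widetilde w$ with $\lambda(\widetilde w)=-\infty$ and $h(\widetilde w,\cdot)=h(w,\cdot)$.*

*(b) Suppose three labels satisfy $|y_i|\le c/(\eta\sqrt d)$. At every width $m\ge2n^2$, there are smooth attracting interpolators with $\lambda=-\infty$ for which $\operatorname{tr}\nabla^2F_S$ and $F$ are both arbitrarily large.*

Some label must be small for any such result to hold. By (1) and AM–GM, $\|g_i\|^2\ge2\sqrt d\,|y_i|$. If every $|y_i|$ exceeds $1/(\eta\sqrt d)$, every linearized step has determinant larger than one in absolute value. Then $\lambda>0$ at all smooth interpolators.

## 4 Limits of Jittered SGD Generalize

In Theorems 3 and 4, $w_0$ has a density. The indices may follow any scheme in which each $i$ has limiting frequency $1/n$. This includes independent sampling, cyclic order and random reshuffling. The first result applies to any architecture with analytic residuals.

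**Theorem 3 (Convergence Implies Flatness).** *Let $r_1,\dots,r_n:\mathbb R^N\to\mathbb R$ be analytic. Almost surely, if jittered SGD converges to an interpolator $w$, then*
$$\Big(\prod_{i=1}^n\big(1+\eta\|g_i(w)\|^2\big)\Big)^{1/n}\le6e\rho.\tag{2}$$

In this generality, the geometric mean cannot be replaced by the arithmetic mean. Take scalar residuals $r_i(w)=\sqrt{s_i/\eta}\,w$, with $s_i=1$ for $i<n$ and $s_n=e^{n/2}$, and let $\xi$ be uniform on $[0,1]$. Then $\sum_i\mathbb E\log|1-\xi s_i|\le n/2-(n-1)<0$. So SGD converges almost surely, although the trace is exponentially large.

In two-layer networks, the spread of the data rules this out. We say that a ReLU run *settles* if its activation pattern on the training set is eventually constant. Every run with a smooth limit settles.

**Theorem 4 (Convergence Implies Generalization).** *Let $0<\delta<1/2$ and $n\ge C(d+\log(1/\delta))$. With probability at least $1-\delta$ over the sample, the following holds at every width. Almost surely, if jittered SGD converges to an interpolator $w$, and settles in the case of ReLU, then*
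$$\sum_j|a_j|\|\theta_j\|\le\frac{C\rho^8}{\eta\sqrt d},\qquad F(w)\le C\Big(\frac{\rho^{16}}{\eta^2}+Y^2\Big)\frac{\log^3n+\log(1/\delta)}n.$$
*If $w$ is smooth, then also $\operatorname{tr}\nabla^2F_S(w)\le C\rho^8/\eta$. The same bounds hold for every smooth interpolator whose exponent under jittered SGD satisfies $\lambda\le0$.*

Convergence does occur at step sizes that make this bound useful.

**Proposition 2 (Teacher Networks).** *Let the labels come from a ReLU network with $k$ neurons and path norm $\sum_j|a_j^\star|\|\theta_j^\star\|=P>0$. Set $\eta^{-1}=P\sqrt d\,(1+2\log(2nk/\delta))$. With probability at least $1-\delta$, at every width $m\ge k+n^2$, some smooth ReLU interpolator attracts jittered SGD.*

At this step size, Theorem 4 gives $F(w)=\widetilde O(P^2d/n)$. For a single-neuron teacher, Theorem 2(a) shows that constant-step SGD with the same $\eta$ has no such almost sure guarantee.

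The two algorithms also differ on pure noise. Fix $\eta$ and $d$, let the labels be uniform on $[-1,1]$ and independent of the inputs, and take $n$ large. With high probability over the sample, constant-step SGD can memorize the labels by Theorem 2(b). By Theorem 4, jittered SGD almost surely does not converge to any smooth interpolator.

## 5 Proof Sketches

**Proof Sketch of Thms. 1 and 2.** Suppose some finite sequence of linearized steps multiplies to zero. It occurs with positive probability, so $\lambda=-\infty$ however much the other sequences expand. We construct three gradients, two of them arbitrarily long, whose products include zero and a dense set of multiples of one rank-one matrix. This property extends to one more gradient after an arbitrarily small perturbation of that gradient, and hence to all $n$. Silent neurons supply both the three-sample block and the perturbations. When a label is zero, flipping and rescaling neurons makes its gradient small without changing the function.

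**Proof Sketch of Thms. 3 and 4.** Near an interpolator, step $i$ multiplies volume by about $|1-\eta\xi\|g_i\|^2|$. Jitter limits the expected logarithmic contraction of each step. If (2) fails, volume therefore grows exponentially and cannot remain in a small ball. A step may fold the ball onto itself, but this is rare and has bounded multiplicity. Finally, (2) makes $7/8$ of the gradients short. Every nonzero neuron is active on many of these samples, which bounds the weights.

## 6 Conclusion

For two-layer networks, almost sure stability gives no generalization guarantee under a constant step size. Under a randomly perturbed step size, it gives the rate of the mean-square theory. The results have the following limitations.

**Probability of bad limits:** Theorem 2 gives a positive probability, which may be extremely small. It rules out almost sure guarantees and does not describe typical runs.

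**Convergence:** Theorem 4 is conditional on convergence. It does not cover ReLU runs whose activation pattern changes forever.

**Constants and batches:** We treat one sample per step, as do Wu and Su (2023) and Chemnitz and Engel (2025). We have not determined the dependence on batch size or the best power of $\rho$.

## A Related Works

**Stability of SGD.** Mulayoff and Michaeli (2024) find the exact mean-square threshold. Andreyev and Beneventano (2024) study mini-batch curvature along the trajectory. Altschuler and Parrilo (2024) use the logarithmic potential of a random step size to accelerate gradient descent. We use that potential to limit how much a step can contract.

**Matrix Products and Volume.** The link between zero products and Lyapunov exponents appears in Tsitsiklis and Blondel (1997). Tuning a rotation to cancel the growth of a product is a familiar device; see Bochi and Morris (2015). Weighing volume expansion against the number of preimages is the idea behind Ruelle's (1996) folding entropy.

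**Flatness and Weights.** Choosing each neuron's scale to minimize its contribution to (1) follows Wen et al. (2023) and Vardhan et al. (2026). We apply this computation to individual samples. The last step of Theorem 4, from weight norms to population loss, follows Wu and Su (2023).

## B Preliminaries

### B.1 Cited Results

**Fact 1 (Maxfield and Minc, 1962).** A positive semidefinite $3\times3$ matrix with nonnegative entries equals $\sum_{l=1}^3c_lc_l^\top$ for some entrywise nonnegative vectors $c_l$.

**Fact 2 (Gabrielov, 1968).** Let $T:\mathbb R\times\mathbb R^N\to\mathbb R^N$ be analytic and let $B$ be a closed ball. The number of connected components of $\{w\in B:T(\xi,w)=z\}$ is bounded uniformly over $\xi\in[0,1]$ and $z\in\mathbb R^N$.

**Fact 3 (Srebro et al., 2010, Theorem 1).** Suppose a function class has squared loss at most $b$, and Rademacher complexity at most $\mathfrak R$ on every sample of size $n$. With probability at least $1-\delta$, every interpolator in the class has population loss at most $C(\mathfrak R^2\log^3n+b\log(1/\delta)/n)$.

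### B.2 Proof of Lemma 1

Call the interpolator $w^\star$. Choose an invertible $G$ with $GG^\top=\eta K(w^\star)$, and call its rows $\gamma_i$. In a suitable orthonormal basis, the restricted linearized steps are $I-\xi\gamma_i\gamma_i^\top$. Put $z(w)=G^{-1}r(w)$, where $r=(r_1,\dots,r_n)$.

A step from $w$ to $w'$ with index $i$ gives
$$r_l(w')=r_l(w)-\eta\xi\,r_i(w)\langle\bar g_l,g_i(w)\rangle,$$
where $\bar g_l$ is the average of $g_l$ over the segment $[w,w']$. Therefore, as $w\to w^\star$ and uniformly in $i,\xi$,
$$z(w')=\big(I-\xi\gamma_i\gamma_i^\top+o(1)\big)z(w),\qquad\|w'-w\|=O(\|z(w)\|).\tag{3}$$

Choose $L$ with $\mathbb E\log\|\Pi_L\|<0$. By monotone convergence, $\mathbb E\log(\|\Pi_L\|+\beta)<0$ for some $\beta>0$. This logarithm is bounded, so $c_0:=\mathbb E(\|\Pi_L\|+\beta)^\alpha<1$ for some $\alpha\in(0,1]$.

By (3), there are a closed ball $B\subset U$ centered at $w^\star$ and a constant $C_0$ with the following property. A block of $L$ steps starting at $w\in B$ stays within $C_0\|z(w)\|$ of $w$, and multiplies $\|z\|$ by at most $\|\Pi_L\|+\beta$.

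Let $\tau$ be the first $k$ with $w_{kL}\notin B$, and put $\Sigma=\sum_{k<\tau}\|z(w_{kL})\|$. Conditioning block by block gives
$$\mathbb E\,\Sigma^\alpha\le\sum_{k\ge0}\mathbb E\big[\|z(w_{kL})\|^\alpha\mathbf 1_{k<\tau}\big]\le\frac{\|z(w_0)\|^\alpha}{1-c_0}.$$
Up to time $\tau L$, the iterates stay within $C_0\Sigma$ of $w_0$. If $w_0$ is close enough to $w^\star$, Markov's inequality shows that $\|w_0-w^\star\|+C_0\Sigma$ is smaller than the radius of $B$ with probability at least $1-\varepsilon$. On this event $\tau=\infty$, the iterates form a Cauchy sequence in $B$, and $z(w_t)\to0$. ∎

## C Main Proofs

### C.1 Gram Matrices with a Zero Product

Given a positive definite $k\times k$ matrix, choose $\gamma_1,\dots,\gamma_k\in\mathbb R^k$ with that Gram matrix and put $A_i=I-\gamma_i\gamma_i^\top$. A *word* is a finite product of the $A_i$.

**Definition 2.** The matrix is *rich* if some word equals $0$ and, for some vector $\iota\ne0$, the set $\{t:t\,\iota\iota^\top\text{ is a word}\}$ is dense in $\mathbb R$.

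Different choices of the $\gamma_i$ differ by an orthogonal map, so richness depends only on the Gram matrix.

**Lemma 2 (Extension).** *If $S$ is rich, then rich matrices are dense among the positive definite $n\times n$ matrices with leading principal block $S$.*

*Proof.* We perturb the rows of the Cholesky factor below the block, one at a time. Suppose the first $k$ rows have a rich Gram matrix, with vector $\iota$ and dense set $\mathcal T$. Write the next row as $(z,s)\in\mathbb R^k\times(0,\infty)$. After an arbitrarily small change, $s\ne1$ and $\langle\iota,z\rangle\ne0$.

An old word $W$ acts on $\mathbb R^{k+1}$ as $W\oplus1$. In particular, $Q=0\oplus1=e_{k+1}e_{k+1}^\top$ is a word. Since $A_{k+1}e_{k+1}=(-sz,\,1-s^2)$, for each $t\in\mathcal T$ we have the word
$$Q\,A_{k+1}\,(t\,\iota\iota^\top\oplus1)\,A_{k+1}\,Q=\big[(1-s^2)^2+t\,s^2\langle\iota,z\rangle^2\big]\,Q.$$
The bracket vanishes at a real number $t_0<0$. Choose a negative $t_1\in\mathcal T$ close to $t_0$, and replace $z$ by $\sqrt{t_0/t_1}\,z$. The bracket now vanishes at $t_1$, and its values over $\mathcal T$ are still dense in $\mathbb R$. So the first $k+1$ rows have a rich Gram matrix, with vector $e_{k+1}$. ∎

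**Lemma 3 (Three Samples).** *For every $M>0$ there is a rich $3\times3$ matrix $S$ with positive entries, $S_{11}=1$ and $S_{23}>M$, whose Schur complement $(S_{il}-S_{i1}S_{1l})_{i,l\in\{2,3\}}$ has both eigenvalues larger than $M$.*

*Proof.* For $0<q<R$, let
$$S=\begin{pmatrix}1&p&p\\p&1+R&q\\p&q&1+R\end{pmatrix},\qquad p=\frac R{\sqrt{2R-q}}.$$
The Schur complement has eigenvectors $(1,1)$ and $(1,-1)$, with eigenvalues
$$\mu_+=1+\frac{q(R-q)}{2R-q},\qquad\mu_-=1+R-q.$$
Hence $S\succ0$. We take $R=\varepsilon^{-2}$ and $q=\varepsilon^{-1}-\beta$, with $\beta$ near $1$. As $\varepsilon\to0$, we have $\varepsilon q\to1$, $\varepsilon\mu_+\to1/2$ and $\varepsilon^2\mu_-\to1$. The size conditions thus hold for all small $\varepsilon$, and it remains to obtain richness.

**Step 1: A rank-one word.** The matrix $A_1$ projects onto $\gamma_1^\perp$, and $A_i^{-1}=I-\gamma_i\gamma_i^\top/R$ for $i=2,3$. Define the nonzero vector
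$$v=A_2^{-1}A_3^{-1}\gamma_1=\gamma_1-\frac p{R^2}\big((R-q)\gamma_2+R\gamma_3\big).$$
Our choice of $p$ gives $\langle v,\gamma_1\rangle=0$. Define $\iota$ by
$$\langle\iota,\gamma_1\rangle=0,\qquad\langle\iota,\gamma_2\rangle=R,\qquad\langle\iota,\gamma_3\rangle=-(R-q).$$
Then $\iota$ spans $\{\gamma_1,v\}^\perp$.

The word $V=A_1A_2A_3A_1$ satisfies $V^\top\gamma_1=V^\top v=0$. It is nonzero, because $A_2A_3A_1$ has rank two and $A_1$ has a one-dimensional kernel. So $Z=VV^\top$ equals $c_1\iota\iota^\top$, where $c_1>0$ depends continuously on the parameters. The $A_i$ are symmetric, so $Z$ is a word. For every word $W$,
$$ZWZ=\tau(W)Z,\qquad\text{where }\tau(W)=c_1\,\iota^\top W\iota.\tag{4}$$

**Step 2: A zero word.** Since $A_2\iota=\iota-R\gamma_2$,
$$\iota^\top A_2A_3A_2\,\iota=\|A_2\iota\|^2-\langle\gamma_3,A_2\iota\rangle^2=\|\iota\|^2+R^2(R-1)-(R-q+Rq)^2.$$
Inverting the Schur complement gives
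$$\|\iota\|^2=\frac{q^2}{2\mu_+}+\frac{(2R-q)^2}{2\mu_-}.$$
With $u=1-\beta-\varepsilon+\beta\varepsilon^2$, we obtain
$$\varepsilon^5\,\iota^\top A_2A_3A_2\,\iota=\varepsilon^5\|\iota\|^2-2u-\varepsilon(1+u^2).$$
The right side extends analytically to a neighborhood of $(\varepsilon,\beta)=(0,1)$, and it equals $2(\beta-1)$ at $\varepsilon=0$. By the implicit function theorem, it vanishes along an analytic curve $\beta(\varepsilon)$ with $\beta(0)=1$. We stay on this curve from now on. By (4), $ZA_2A_3A_2Z=0$.

**Step 3: Dense multiples.** Let $E=\operatorname{span}(\gamma_2,\gamma_3)$. The product $A_2A_3$ is the identity on $E^\perp$. On $E$, it has determinant $R^2$ and trace $q^2-2R$. For small $\varepsilon$, its eigenvalues there are $Re^{\pm\mathrm i\phi}$, where $\phi\in(0,\pi)$ and
$$2\cos\phi=q^2/R-2=-1-2\varepsilon+O(\varepsilon^2).$$
Fix a compact interval $\mathcal I$ of small positive $\varepsilon$ on which $\phi$ is strictly monotone.

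Whenever $j\phi$ is a multiple of $\pi$, the restriction of $(A_2A_3)^j$ to $E$ is $\cos(j\phi)R^jI$. At such parameters,
$$\iota^\top(A_2A_3)^j\iota=\|\iota_{E^\perp}\|^2+\cos(j\phi)R^j\|\iota_E\|^2.$$
Here $\iota_E\ne0$ because $\langle\iota,\gamma_2\rangle\ne0$. For large $j$, the angle $j\phi$ passes through both even and odd multiples of $\pi$ on $\mathcal I$. Hence, for a fixed large $j$, the continuous function $\tau_-=\tau((A_2A_3)^j)$ takes both signs on $\mathcal I$.

For a fixed large $l$, we also have throughout $\mathcal I$ that
$$\tau_+=\tau(A_2^{2l})\ge\frac{c_1R^{2l+2}}{1+R}>1.$$
Choose a subinterval on which $-1<\tau_-<0$ and $\tau_-$ tends to zero at an endpoint. On it, $\log|\tau_-|/\log\tau_+$ is continuous, negative and unbounded, so it is irrational at some $\varepsilon$.

At this parameter, the numbers $2a\log|\tau_-|+b\log\tau_+$, for integers $a,b\ge0$, are dense in $\mathbb R$. Taking both even and odd powers of $\tau_-$, the products $\tau_-^a\tau_+^b$ are dense in $\mathbb R$. By (4), every $\tau_-^a\tau_+^bZ$ is a word. ∎

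### C.2 ReLU Features

Let $v(\theta)=(\langle\theta,x_i\rangle_+)_{i\in[n]}$ and $\mathcal W=\{\theta:\langle\theta,x_i\rangle<0\text{ for }i=1,2,3\}$. A generic silent neuron $\theta$ adds $v(\theta)v(\theta)^\top$ to $K$.

**Lemma 4.**

*(a) Any three nonzero values of $\langle\theta,x_1\rangle,\langle\theta,x_2\rangle,\langle\theta,x_3\rangle$ are attained by a generic $\theta$.*

*(b) The vectors $(v_i(\theta))_{i\ge4}$, for generic $\theta\in\mathcal W$, span $\mathbb R^{n-3}$.*

*(c) There is a nonempty open cone $\mathcal O$ of positive definite matrices, each of which is a sum of $n(n+1)/2$ terms $v(\theta)v(\theta)^\top$ with generic $\theta$.*

*Proof.* (a) Any four inputs are independent, so the affine space of solutions lies in none of the hyperplanes $x_i^\perp$. It is therefore not covered by them.

(b) Suppose $\sum_{i\ge4}c_i\langle\theta,x_i\rangle_+$ vanishes at generic points of $\mathcal W$, and hence on all of $\mathcal W$. For $i\ge4$, the hyperplane $x_i^\perp$ meets $\mathcal W$ at a point lying on no other $x_l^\perp$. The gradient jumps by $c_ix_i$ across the hyperplane there, so $c_i=0$.

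(c) Suppose $\sum_{i,l}c_{il}\langle\theta,x_i\rangle_+\langle\theta,x_l\rangle_+$ vanishes identically, with $(c_{il})$ symmetric. The jump of its gradient across $x_i^\perp$ shows that
$$\sum_{l\ne i}c_{il}\langle\theta,x_l\rangle_+=0\quad\text{on }x_i^\perp.$$
The hyperplanes $x_l^\perp\cap x_i^\perp$ within $x_i^\perp$ are distinct, so the argument of (b) gives $c_{il}=0$ for $l\ne i$. The jump of the Hessian across $x_i^\perp$ then gives $c_{ii}=0$.

Thus the matrices $v(\theta)v(\theta)^\top$ with generic $\theta$ span all symmetric matrices. Choose a basis among them, and let $\mathcal O$ consist of its strictly positive combinations. Homogeneity absorbs each coefficient into $\theta$. The set $\mathcal O$ is open and consists of positive semidefinite matrices, so they are all positive definite. ∎

### C.3 Stabilization: Proof of Thm. 1

Apply Lemma 3 with $4M$ in place of $M$ to obtain $S$. Consider positive semidefinite $3\times3$ matrices $E$ with $E_{22},E_{33}\le2M$.

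If $E_{11}=0$, the first row of $E$ vanishes and $\|E\|\le4M$. Then $S-E$ is positive definite with positive entries. By compactness, there is $\kappa\in(0,M]$ such that this remains true whenever $E_{11}\le2\kappa$. We take this as $\kappa(M)$.

Choose $B_1\in\mathcal O$ with $\eta\|B_1\|\le\kappa$, and let $E$ be the leading $3\times3$ block of $\eta(K(w)+B_1)$. By Fact 1, $S-E=\sum_{l=1}^3c_lc_l^\top$ with $c_l\ge0$. By Lemma 4(a), there are generic $\theta_l$ with $\sqrt\eta\,(v_i(\theta_l))_{i\le3}=c_l$. A zero entry is obtained by prescribing a negative inner product.

Put $B_2=\sum_lv(\theta_l)v(\theta_l)^\top$. The matrix $\eta(K(w)+B_1+B_2)$ is positive definite, with leading block $S$. By Lemma 2 and the openness of $\mathcal O$, there is $B_1'\in\mathcal O$ such that $\eta(K(w)+B_1'+B_2)$ is rich.

We realize $B_1'+B_2$ with $n(n+1)/2+3\le n^2$ generic silent neurons. Replacing a silent neuron $\theta$ by $l$ copies of $\theta/\sqrt l$ preserves $K$, so we can use exactly $m'$ of them.

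A zero word of length $L$ is drawn with probability at least $n^{-L}$, so $\lambda=-\infty$. Lemma 1 completes the proof. ∎

### C.4 Bad Interpolators: Proof of Thm. 2

**Part (a).** Relabel the samples so that $y_1=0$. Apply $z_+=z+(-z)_+$ to each neuron that is active at $x_1$. This gives
$$h(w,x)=\langle b,x\rangle+h_0(x),$$
where the neurons of $h_0$ are generic and inactive at $x_1$. In particular, $\langle b,x_1\rangle=y_1=0$.

Choose $\zeta\in x_1^\perp$ so that both $\zeta$ and $\zeta+b$ have negative inner products with $x_2,x_3$, and nonzero inner products with every $x_i$, $i\ge4$. The first requirement defines a nonempty open subset of $x_1^\perp$, and the second removes finitely many affine hyperplanes from it.

For small $\varepsilon>0$, the vectors $\zeta_1=\zeta+b+\varepsilon x_1$ and $\zeta_2=\zeta+\varepsilon x_1$ are generic, and $b=\zeta_1-\zeta_2$. Represent each linear term by two neurons:
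$$\langle\zeta_l,x\rangle=\sqrt\varepsilon\,\big\langle\zeta_l/\sqrt\varepsilon,\,x\big\rangle_+-\langle-\zeta_l,x\rangle_+.$$
The first neuron is inactive at $x_2$ and $x_3$, and contributes $\varepsilon d^2+\varepsilon d$ to $\|g_1\|^2$. The second is inactive at $x_1$, and its weights stay bounded as $\varepsilon\to0$.

We have obtained smooth parametrizations of the same function with $\|g_1\|\to0$ and with $\|g_2\|,\|g_3\|$ bounded. Theorem 1 applies once $\varepsilon$ is small enough.

**Part (b).** Take $c=\kappa(1)/2$, recalling that $\kappa(1)\le1$. Relabel the three small labels as $y_1,y_2,y_3$.

For each $i\le3$ with $y_i\ne0$, use Lemma 4(a) to choose a generic neuron with $\langle\theta,x_i\rangle=(|y_i|\sqrt d)^{1/2}$ that is inactive at the other two of these inputs. Give it outer weight $y_i/\langle\theta,x_i\rangle$. These neurons fit the first three labels. By (1), for $i\le3$,
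$$\eta\|g_i\|^2=2\eta|y_i|\sqrt d\le\kappa(1).$$

By Lemma 4(b), fix $n-3$ generic neurons in $\mathcal W$ whose features on the remaining samples form a basis. Add one more generic neuron in $\mathcal W$ that is active at $x_4$ and parallel to none of them. Give it outer weight $t$, and solve for the outer weights of the basis neurons so that the network interpolates. Neurons in $\mathcal W$ do not affect $\|g_1\|,\|g_2\|,\|g_3\|$.

The resulting function has the form $h_1+th_2$. The function $h_2$ is nonzero, because the kink of the last neuron cannot cancel. It is also continuous and positively homogeneous, so $\mathbb Eh_2(x)^2>0$. Hence $F\to\infty$ as $t\to\infty$. The trace also diverges, since $\|g_4\|^2\ge dt^2$.

The width is at most $n+1$, so Theorem 1 pads it to any $m\ge2n^2$. Padding preserves $F$ and does not decrease the trace. ∎

### C.5 Flatness of Limits: Proof of Thm. 3

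Condition on the index sequence. Put $\ell_i=r_i^2/2$ and
$$T_{i,\xi}(w)=w-\eta\xi\nabla\ell_i(w),\qquad J_{i,\xi}(w)=\big|\det(I-\eta\xi\nabla^2\ell_i(w))\big|.$$
Define the mean logarithmic expansion
$$D(w)=\frac1n\sum_i\mathbb E_\xi\log J_{i,\xi}(w).$$
We first show that, almost surely, any limit has $D\le0$.

**Step 1: The iterates have densities.** For fixed $w$, the determinant is a polynomial in $\xi$ that equals $1$ at $\xi=0$. It is therefore almost surely nonzero. By Fubini's theorem, for almost every $\xi$, the map $T_{i,\xi}$ is a local diffeomorphism at almost every $w$. Such a map pulls null sets back to null sets. By induction, every $w_t$ has a density.

**Step 2: Negative moments.** For every real $s$,
$$\mathbb E|1-\xi s|^{-1/2}\le4\rho.$$
For $|s|\le1/2$, the left side is at most $\sqrt2$, and $\rho\ge1$. Otherwise it is at most $\sqrt2\,\rho\int_{-1/2}^{1/2}|t|^{-1/2}dt=4\rho$. Applying Hölder's inequality over the $N$ eigenvalues of the Hessian gives
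$$\mathbb E\,J_{i,\xi}(w)^{-1/(2N)}\le4\rho\qquad\text{for all }i,w.\tag{5}$$

Fix $w^\star$ with $D(w^\star)>0$. The variables $J_{i,\xi}(w^\star)$ are bounded above, so (5) allows us to expand
$$\frac1n\sum_i\mathbb E\,J_{i,\xi}(w^\star)^{-\alpha}=1-\alpha D(w^\star)+o(\alpha).$$
Fix $\alpha\in(0,1/(4N)]$ for which this is less than $1$.

**Step 3: Folding is rare.** Let $U$ be an open ball centered at $w^\star$, of radius at most $1$. Preimages at which $J_{i,\xi}\ne0$ are isolated. By Fact 2, any point has at most $M_0$ such preimages in $U$, where $M_0\ge1$ does not depend on $i$, $\xi$ or the radius.

Put $m_{i,\xi}=1$ if the least singular value of $I-\eta\xi\nabla^2\ell_i(w^\star)$ exceeds
$$\eta\sup_{w\in U}\|\nabla^2\ell_i(w)-\nabla^2\ell_i(w^\star)\|,$$
and put $m_{i,\xi}=M_0$ otherwise. In the first case, integrating the Jacobian along segments shows that $T_{i,\xi}$ is injective on $U$. In both cases, the area formula gives, for measurable $\varphi\ge0$,
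$$\int_U\varphi(T_{i,\xi}(w))\,\frac{J_{i,\xi}(w)}{m_{i,\xi}}\,dw\le\int_{\mathbb R^N}\varphi.\tag{6}$$

Let $\nu_i=\sup_{w\in U}\mathbb E\,(m_{i,\xi}/J_{i,\xi}(w))^\alpha$. As the radius tends to zero, almost surely $m_{i,\xi}\to1$ and $J_{i,\xi}(w)\to J_{i,\xi}(w^\star)>0$ uniformly on $U$. By (5), the integrands are bounded in $L^2$, and hence uniformly integrable. Thus $\nu_i\to\mathbb EJ_{i,\xi}(w^\star)^{-\alpha}$.

Fix $U$ so small that $\frac1n\sum_i\nu_i<1$. By AM–GM, $\prod_i\nu_i<1$.

**Step 4: Escape from $U$.** Start at any fixed time, which we relabel as $0$. Let $U_t$ be the random set of starting points whose iterates $w_0,\dots,w_t$ all lie in $U$. Define, as a function of the starting point,
$$Z_t=\prod_{s<t}\frac{J_{i_s,\xi_s}(w_s)}{m_{i_s,\xi_s}}.$$
Applying (6) once for each step gives $\int_{U_t}Z_t\le\operatorname{vol}(U)$. For each starting point, successive conditioning gives
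$$\mathbb E\big[\mathbf 1_{U_t}Z_t^{-\alpha}\big]\le\prod_{s<t}\nu_{i_s}.$$
By Hölder's inequality,
$$\mathbb E\operatorname{vol}(U_t)\le\Big(\mathbb E\int_{U_t}Z_t\Big)^{\frac\alpha{1+\alpha}}\Big(\mathbb E\int_{U_t}Z_t^{-\alpha}\Big)^{\frac1{1+\alpha}}\le\operatorname{vol}(U)\prod_{s<t}\nu_{i_s}^{\frac1{1+\alpha}}.$$
This tends to zero, since each index has frequency $1/n$ and $\prod_i\nu_i<1$.

The iterate at the starting time has a density and is independent of later step sizes. It therefore stays in $U$ forever with probability zero. Countably many such balls cover $\{D>0\}$. A run converging to a point of this set would remain in one of them from some time on. So almost surely any limit satisfies $D\le0$.

**Step 5: The bound at an interpolator.** There, $\nabla^2\ell_i=g_ig_i^\top$, so $J_{i,\xi}=|1-\xi s_i|$ with $s_i=\eta\|g_i\|^2$. We claim that
$$\mathbb E\log|1-\xi s|\ge\log(1+s)-\log(6e\rho)\qquad\text{for all }s\ge0.\tag{7}$$
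If $s\le1/2$, then $|1-\xi s|\ge1/2\ge(1+s)/3$. If $s>1/2$, then $s\ge(1+s)/3$, and the density bound gives
$$\mathbb E\log|\xi-1/s|\ge\rho\int_{-1/(2\rho)}^{1/(2\rho)}\log|t|\,dt=-\log(2e\rho).$$
This proves (7). Averaging (7) over $i$ and using $D\le0$ gives (2). ∎

### C.6 Population Loss: Proof of Thm. 4

**Reduction to (2).** For GELU and SiLU, Theorem 3 applies directly. For ReLU, each activation pattern $\pi\in\{0,1\}^{n\times m}$ defines polynomial residuals
$$r_i^\pi(w)=\sum_j\pi_{ij}a_j\langle\theta_j,x_i\rangle-y_i.$$
Every ReLU step agrees with a step in one of these finitely many models. By Step 1 above, every $w_t$ has a density. A run that settles agrees with the run of a single polynomial model from some time on. Applying Theorem 3 to each pattern and each starting time gives (2) for the gradients of the final pattern. This pattern has $\pi_{ij}=1$ whenever $\langle\theta_j,x_i\rangle>0$ at the limit.

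Next, let $w$ be a smooth interpolator with $\lambda(w)\le0$. If its gradients span a space of dimension $k\ge1$, then $\|\Pi_L\|\ge|\det\Pi_L|^{1/k}$. Hence $D(w)\le k\lambda(w)\le0$, and (2) follows from (7). If $k=0$, then (2) is trivial. It now suffices to derive the bounds from (2).

**Weight bounds.** For a unit vector $u$, the variable $\langle u,x\rangle$ is symmetric with density at most $1/\sqrt{2\pi}$. So $\Pr(\langle u,x\rangle\ge1/4)\ge0.4$. The VC inequality for halfspaces and the standard covariance bound for sub-Gaussian vectors give, with probability at least $1-\delta/2$,
$$\#\{i:\langle u,x_i\rangle\ge1/4\}\ge\frac n4\ \text{ for every unit }u,\qquad\Big\|\frac1n\sum_ix_ix_i^\top\Big\|\le2.\tag{8}$$

Put $\Lambda=(6e\rho)^8$. By (2) and Markov's inequality, the set $\mathcal G=\{i:\eta\|g_i\|^2\le\Lambda\}$ has at least $7n/8$ elements. For each $\theta_j\ne0$, at least $n/8$ indices in $\mathcal G$ satisfy $\langle\theta_j,x_i\rangle\ge\|\theta_j\|/4$. At these indices, $\sigma\ge\|\theta_j\|/8$ and $\sigma'\ge1/2$. Summing the squared gradient norms over $\mathcal G$ gives
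$$\frac{n\Lambda}\eta\ge\frac n8\sum_{j:\theta_j\ne0}\Big(\frac{\|\theta_j\|^2}{64}+\frac{d\,a_j^2}4\Big).\tag{9}$$
For GELU and SiLU, the sum may also include the neurons with $\theta_j=0$, because $\sigma'(0)=1/2$. A smooth ReLU interpolator has no such neurons.

By AM–GM, (9) implies
$$\sum_j|a_j|\|\theta_j\|\le P_0:=\frac{64\Lambda}{\eta\sqrt d}.$$
At a smooth interpolator, (1), (8) and (9) also give
$$\operatorname{tr}\nabla^2F_S\le\sum_j\big(8\|\theta_j\|^2+4d\,a_j^2\big)\le\frac{C\Lambda}\eta.$$

**Generalization.** Consider the functions $x\mapsto(\langle u,x\rangle-b)_+$ with $\|u\|=1$ and $0\le b\le\sqrt d$. By the contraction inequality, their absolutely convex hull has Rademacher complexity at most $4\sqrt{d/n}$ on any sample from the sphere.

For GELU and SiLU, Taylor's formula gives
$$\sigma(z)=\sigma'(0)z+\int_0^\infty\big[\sigma''(b)(z-b)_++\sigma''(-b)(-z-b)_+\big]\,db.$$
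Hence, for all three activations, $\sigma(\langle\theta,\cdot\rangle)/\|\theta\|$ lies in $C$ times the closure of that hull.

Networks of any width with path norm at most $P_0$ therefore have Rademacher complexity at most $CP_0\sqrt{d/n}$. Their squared loss is at most $(2P_0\sqrt d+Y)^2$. Fact 3, with failure probability $\delta/2$, gives the stated bound on $F$. ∎

### C.7 Teacher Networks: Proof of Prop. 2

Write the teacher as $\sum_jb_j\langle u_j,x\rangle_+$, with unit vectors $u_j$, nonzero $b_j$ and $\sum_j|b_j|=P$. Parametrize it by
$$\theta_j=(|b_j|\sqrt d)^{1/2}u_j,\qquad a_j=b_j/\|\theta_j\|.$$
This interpolator is almost surely smooth. With probability at least $1-\delta$, we have $\langle u_j,x_i\rangle^2\le2\log(2nk/\delta)$ for all $i,j$. By (1), $\eta\|g_i\|^2\le1$ for every $i$.

Use silent neurons to add a small matrix from $\mathcal O$, splitting them as in Section C.3 to reach width $m$. Now $K\succ0$ and $\eta\|g_i\|^2<2$ for all $i$.

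Each linearized step has norm at most $1$. If $\xi>0$, it preserves the length of a vector only when that vector is orthogonal to $g_i$, in which case it fixes the vector. A product of $n$ steps that visits every sample therefore has norm less than $1$ on the span of the gradients. Such a product occurs with positive probability, so $\lambda<0$ and Lemma 1 applies. ∎
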